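\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}^d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Unbiased Dimension-free Smoothing of Nonsmooth Stochastic Convex Programs and Its Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothed accelerated schemes for a nonsmooth convex function $f$ on $\Real$ need stochastic gradients of an $L$-smooth function within $\epsilon$ of $f$. We determine the cost of producing such gradients from stochastic subgradients of $f$ with second moment at most $M^2$. Randomized smoothing uses one subgradient but has $L\epsilon=\sqrt d\,M^2$. The Moreau envelope has $L\epsilon\le M^2$, but the known estimators of its gradient are biased. Let $\kappa=\sqrt d\,M^2/(L\epsilon)\in[1,\sqrt d]$ be the gain over randomized smoothing, and let the \emph{work} of an estimator be its expected number of oracle calls times its normalized second moment.
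(I) {\bf An exact scheme.} For every $\kappa$, we construct an exactly unbiased gradient estimator for a convex smoothing. It has work $\mathcal O(\log^2 2\kappa)$ and never uses more than $\mathcal O(\sqrt\kappa\log2\kappa)$ rounds of calls.
(II) {\bf Lower bounds for all smoothings.} Every scheme with gain $\kappa$ needs work $\Omega(\log^2\kappa)$ and, up to a logarithmic factor, $\sqrt\kappa$ rounds. This holds whichever smoothing it uses, convex or not, even with noiseless values and subgradients, and even if a small bias is allowed.
Dimension-free smoothing therefore costs $\Theta(\log^2d)$ work and $\widetilde\Theta(d^{1/4})$ rounds, and randomized smoothing is optimal among all schemes of bounded work.
\end{abstract}

\section{Introduction}
Our starting point is the stochastic convex program
\begin{equation}\label{main}
\min_{x\in\Real}\ f(x)+g(x),\qquad f(x)\triangleq\E[\tilde f(x,\omega)],
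\end{equation}
where $g$ is closed, convex and proximable, and $f$ is nonsmooth and accessible only through sampled subgradients.

\begin{assumption}\label{ass}
The function $f:\Real\to\mathbb R$ is convex. A call at $x$ returns a vector $S(x,\omega)$, with a fresh independent $\omega$, such that $\E[S(x,\omega)]\in\partial f(x)$ and $\E[\|S(x,\omega)\|^2]\le M^2$.
\end{assumption}

Suppose $f$ is replaced by a convex $L$-smooth function within $\epsilon$ of it, and a solution is within distance $D$ of the initial point. An accelerated method with growing batches then needs
\[
D\sqrt{L/\epsilon}=D\sqrt{L\epsilon}\,/\epsilon
\]
iterations, up to a constant. The quality of a smoothing is thus measured by the product $L\epsilon$.

Jalilzadeh, Shanbhag, Blanchet and Glynn~\cite{jsbg} develop this approach in two ways, both with a dimension-free product. Their scheme ({\bf mVS-APM}) uses the Moreau envelope of the objective. It needs no structure, but its gradients are biased and come from ever longer inner runs of a subgradient method. Their scheme ({\bf sVS-APM}) has unbiased gradients, but assumes an oracle that supplies them. We ask whether this oracle can be built from the one in Assumption~\ref{ass}, and at what cost.

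\begin{definition}[{\bf Smoothing scheme}]\label{def}
An $(\epsilon,L)$-smoothing scheme with bias $\delta\ge0$ is a randomized procedure that, given $x\in\Real$, calls the oracle in adaptive rounds of finitely many points each, halts a.s., and returns a vector $G(x)$. For every $f$ and oracle satisfying Assumption~\ref{ass}, there must be a differentiable function $\hat f$ such that, for all $x,y$,
\[
|\hat f(x)-f(x)|\le\epsilon,\qquad \|\nabla\hat f(x)-\nabla\hat f(y)\|\le L\|x-y\|,\qquad \|\E[G(x)]-\nabla\hat f(x)\|\le\delta M .
\]
The scheme is \emph{exact} if $\delta=0$. Let $T>0$ and $V>0$ bound the expected number of calls and $\E[\|G(x)\|^2]$, uniformly over instances and inputs. Let $R\le\infty$ be the largest number of rounds that the scheme permits itself. The \emph{work} and the \emph{gain} of the scheme are
\[
W\triangleq\frac{TV}{M^2},\qquad \kappa\triangleq\frac{\sqrt d\,M^2}{L\epsilon}.
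\]
\end{definition}

The work is the factor by which the scheme inflates the usual bound on the oracle complexity of a method that averages its outputs. The function $M|x_1|$ shows that $L\epsilon\ge M^2/4$ always, and Gaussian smoothing attains $\kappa=W=R=1$. We therefore assume throughout that $1\le\kappa\le\sqrt d$.

\subsection{Prior Research}
{\bf (a)} \emph{Structured and randomized smoothing.} The smoothings of Nesterov~\cite{nesterov} and of Beck and Teboulle~\cite{beck} require an explicit representation of $f$. Convolution requires none~\cite{dbw,yousefian} but loses a factor $\sqrt d$, which leads to the iteration complexity $\mathcal O(d^{1/4}MD/\epsilon)$ of Duchi, Bartlett and Wainwright~\cite{dbw}. Kornowski and Shamir~\cite{ks} introduced an oracle model of smoothing, on which Definition~\ref{def} is patterned. They showed that, for \emph{nonconvex} Lipschitz functions, efficient schemes cannot substantially improve on the factor $\sqrt d$.
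{\bf (b)} \emph{Bias reduction.} Randomized telescoping sums~\cite{mcleish,rhee} remove the bias of a multilevel Monte Carlo estimator~\cite{giles} at finite work when the level variances fall sufficiently faster than the level costs rise. Blanchet and Glynn~\cite{bg} applied this to regular stochastic programs. Nonsmooth problems lie at the critical exponent. For them, Asi, Carmon, Jambulapati, Jin and Sidford~\cite{asi} estimate the gradient of the Moreau envelope with bias $\delta$ and work $\mathcal O(\log^2(1/\delta))$. This is the closest earlier result; see~\cite{nie} for a recent extension to $\ell_p$ geometries. The work diverges as $\delta\to0$.
{\bf (c)} \emph{Parallel complexity.} Lower bounds on the number of rounds needed to \emph{minimize} a convex function originate with Nemirovski~\cite{nem94}; see~\cite{bubeck,resque,jst} for later bounds and algorithms. We borrow the hidden chain of affine functions from~\cite{nem94} and the reweighting of Gaussian queries from~\cite{resque}.

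\subsection{Gaps and Contributions}
To our knowledge, no exact scheme of finite work was known to improve on the order $\sqrt d$ under Assumption~\ref{ass}, and the optimal cost of smoothing a convex function was unknown. We obtain the following results (see Table~\ref{tab}).

\medskip\noindent{\bf (I) An exact scheme ({\bf mVS-UG}).} In Section~\ref{sec:upper} we construct an unbiased gradient estimator for the Moreau envelope of a slight Gaussian smoothing of $f$. It has $W=\mathcal O(\log^22\kappa)$ and $R=\mathcal O(\sqrt\kappa\log2\kappa)$, and it needs only second moments of the oracle. The Gaussian smoothing makes the proximal problem nearly quadratic at small scales. A Newton correction then ends the critical regime of the multilevel sum after $\mathcal O(\log2\kappa)$ levels.

\medskip\noindent{\bf (II) Optimality among all schemes.} In Section~\ref{sec:lower} we prove that $W=\Omega(\log^2\kappa)$ and $R=\Omega(\sqrt\kappa/\log^{1/4}(\kappa W))$. The difficulty is that the scheme chooses its own smoothing, so there is no prescribed quantity that it must estimate. We construct a function on which smoothness alone forces the scheme to weight equally many subgradients that can only be found one after another.

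\medskip\noindent Together, (I) and (II) show that the best product attainable with work $W$, for $W$ above an absolute constant, is
\[
L\epsilon\ \asymp\ M^2\max\big\{1,\ \sqrt d\,e^{-\Theta(\sqrt W)}\big\}.
\]
Section~\ref{sec:cons} gives the consequences for smoothed accelerated methods.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
{\sc Scheme} & $L\epsilon/M^2$ & {\sc Bias} & {\sc Work} & {\sc Rounds}\\ \hline\hline
Randomized smoothing~\cite{dbw} & $\sqrt d$ & $0$ & $1$ & $1$\\ \hline
Moreau, inner subgradient run~\cite{jsbg} & $1$ & $\delta$ & $\mathcal O(\delta^{-2})$ & $\mathcal O(\delta^{-2})$\\ \hline
Moreau, multilevel~\cite{asi} & $1$ & $\delta$ & $\mathcal O(\log^2(1/\delta))$ & $\mathcal O(\delta^{-2})$\\ \hline\hline
{\bf mVS-UG} (Theorem~\ref{thm:upper}) & $\sqrt d/\kappa$ & $0$ & $\mathcal O(\log^22\kappa)$ & $\mathcal O(\sqrt\kappa\log2\kappa)$\\ \hline
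Any scheme (Theorem~\ref{thm:lower}) & $\sqrt d/\kappa$ & $\le1/\kappa$ & $\Omega(\log^2\kappa)$ & $\Omega(\sqrt\kappa/\log^{1/4}(\kappa W))$\\ \hline
\end{tabular}
\caption{The cost of one smoothed gradient.}\label{tab}
\end{table}

\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, $B$ is the closed unit ball, and $Z$ is a standard Gaussian vector. The symbols $c$, $C$, $\mathcal O$, $\Omega$ and $\lesssim$ involve only absolute constants. We write $S(x)$ for the result of a fresh call at $x$.

\section{An Exact Smoothing Scheme}\label{sec:upper}
Section~\ref{sec:back} defines the smoothing and states two lemmas, which are proved in the Appendix. Section~\ref{sec:scheme} presents the scheme, and Section~\ref{sec:analysis} analyzes it.

\subsection{Background on the Smoothed Proximal Problem}\label{sec:back}
Let $\rho\triangleq\epsilon/(M\sqrt d)$ and define
\begin{equation}\label{smoothing}
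F(y)\triangleq\E[f(y+\rho Z)],\qquad \hat f(x)\triangleq\min_y\Big\{F(y)+\frac L2\|y-x\|^2\Big\}.
\end{equation}
Since $f$ is convex and $M$-Lipschitz, $f\le F\le f+\epsilon$ and $F-M^2/(2L)\le\hat f\le F$. As $L\epsilon\ge M^2$, we get $|\hat f-f|\le\epsilon$. The function $\hat f$ is convex, $M$-Lipschitz and $L$-smooth.

By translating and rescaling, we assume in this section that $x=0$ and $M=L=1$, so that $\rho=1/\kappa$. Then $\nabla\hat f(0)=-y^*$, where $y^*\in B$ minimizes $\Phi(y)\triangleq F(y)+\frac12\|y\|^2$. Put
\[
r(y)\triangleq\nabla\Phi(y),\qquad A(y)\triangleq\nabla^2\Phi(y),\qquad H(y)\triangleq\kappa\,S(y+\rho Z)Z^T .
\]
Differentiating the Gaussian density gives $\E[S(y+\rho Z)]=\nabla F(y)$ and
\begin{equation}\label{hess}
\E[H(y)]=\nabla^2F(y),\qquad \E[\|H(y)v\|^2]\le\kappa^2\|v\|^2 .
\end{equation}
For unit vectors $u,v$, it also gives
\[
\nabla^3F(y)[u,v]=\kappa^2\,\E\big[\nabla f(y+\rho Z)(\ip Zu\ip Zv-\ip uv)\big],
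\]
which has norm at most $\sqrt2\kappa^2$. Consequently,
\begin{equation}\label{taylor}
\begin{gathered}
I\preceq A(y)\preceq2\kappa I,\qquad \|A(y')^{-1}-A(y)^{-1}\|\le2\kappa^2\|y'-y\|,\\
\|r(y')-r(y)-A(y)(y'-y)\|\le\kappa^2\|y'-y\|^2 .
\end{gathered}
\end{equation}

We use two unbiased estimators, each requiring $n$ calls in a single round.
\begin{itemize}
\item $\hat r_n(y)$ is the average of $n$ copies of $y+S(y+\rho Z)$. Its mean is $r(y)$.
\item $\hat q_n(y,y')$ is the average of $n$ copies of $[I+H(y+U(y'-y))](y'-y)$, with $U$ uniform on $[0,1]$. Its mean is $r(y')-r(y)$.
\end{itemize}
Their variances satisfy
\begin{equation}\label{var}
\E[\|\hat r_n(y)-r(y)\|^2]\le\frac1n,\qquad
\E[\|\hat q_n(y,y')-r(y')+r(y)\|^2]\le\frac{\kappa^2\|y'-y\|^2}n .
\end{equation}

In the next lemma, the number of rounds does not depend on the accuracy.

\begin{lemma}[{\bf Approximate proximal point}]\label{lem:solver}
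For every $n\ge1$, a random point $Y_n\in B$ with $\E[\|Y_n-y^*\|^4]\lesssim n^{-2}$ can be computed with $\mathcal O(n)$ calls in $\mathcal O(\sqrt\kappa\log2\kappa)$ rounds.
\end{lemma}

\begin{lemma}[{\bf Approximate inverse Hessian}]\label{lem:inverse}
For every $y$ and $n\ge16\kappa^4$, one round of $n$ calls yields a random matrix $P_n(y)$ such that, for each fixed $v$,
\[
\E[\|(P_n(y)-A(y)^{-1})v\|^2]\le3\kappa^2n^{-1/2}\|v\|^2 .
\]
\end{lemma}

\subsection{A Moreau-smoothed Variable Sample-size Unbiased Gradient ({\bf mVS-UG})}\label{sec:scheme}
The difference $Y_{2n}-Y_n$ costs $\mathcal O(n)$ calls and has second moment $\mathcal O(1/n)$. All levels of the corresponding telescoping sum contribute equally to the work, so the full sum gives no finite bound. From level $J$ onwards we telescope the Newton iterates
\[
z_n\triangleq Y_n-P_n(Y_n)\,r(Y_n)
\]
instead. They cannot be computed, because $r$ is unknown. However, they are linear in $r$, so their increments can be estimated without bias.

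\begin{algorithm}[{\bf mVS-UG}]\label{alg}\mbox{}\\
(0) Set $J:=\lceil\log_2(16\kappa^8)\rceil$ and $\theta_j:=\min\{1,2^{-(j-J)/4}\}$. Draw $j\ge0$ with probability $p_j\propto\theta_j2^{-j}$.\\
(1) If $j=0$, set $\Delta_j:=Y_1$. If $1\le j\le J$, set $\Delta_j:=Y_{2^j}-Y_{2^{j-1}}$.\\
(2) If $j=J+1$, set $n:=2^J$, $y:=Y_n$, and $\Delta_j:=-P_n(y)\,\hat r_n(y)$.\\
(3) If $j\ge J+2$, set $n:=2^{j-2}$, $y:=Y_n$, $y':=Y_{2n}$, $P:=P_n(y)$, $P':=P_{2n}(y')$, and
\[
\Delta_j:=(y'-y)-P\,\hat q_n(y,y')-(P'-P)\,\hat r_n(y').
\]
(4) Return $G:=-\Delta_j/p_j$.\\
Each point $Y$, each matrix, and each of $\hat r_n$ and $\hat q_n$ is computed from its own fresh samples.
\end{algorithm}

\subsection{Unbiasedness and Complexity Analysis}\label{sec:analysis}
\begin{theorem}[{\bf Exactness and complexity of (mVS-UG)}]\label{thm:upper}
Suppose Assumption~\ref{ass} holds and $1\le\kappa\le\sqrt d$. Let $\hat f$ be the convex smoothing \eqref{smoothing}. Then the following hold at every $x$.\\
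(i) {\bf (Exactness).} $\E[G(x)]=\nabla\hat f(x)$.\\
(ii) {\bf (Work).} $T\lesssim\log2\kappa$ and $V\lesssim M^2\log2\kappa$. Hence $W\lesssim\log^22\kappa$.\\
(iii) {\bf (Rounds).} $R\lesssim\sqrt\kappa\log2\kappa$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{level}
\E[\|\Delta_j\|^2]\lesssim\theta_j^2\,2^{-j}\qquad\text{for all }j\ge0 .
\end{equation}
For $j\le J$, this follows from Lemma~\ref{lem:solver}. For $j>J$ we have $n\ge16\kappa^8$. Since $r(y^*)=0$, Lemma~\ref{lem:solver}, \eqref{taylor} and \eqref{var} show that the vectors $\hat r_n$ and $\hat q_n$ in steps (2) and (3) have second moments $\mathcal O(\kappa^2/n)$. Given $y$ and $y'$, these vectors are independent of the matrices. By Lemma~\ref{lem:inverse}, replacing $P_n(y)$ by $A(y)^{-1}$ and $P_{2n}(y')$ by $A(y')^{-1}$ therefore changes $\Delta_j$ by a vector with second moment $\mathcal O(\kappa^4n^{-3/2})$. Let $\bar\Delta_j$ denote the result of this replacement.

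If $j=J+1$, then \eqref{taylor}, applied at $y$ and $y^*$, gives
\[
\|\bar\Delta_j\|\le\|y-y^*\|+\kappa^2\|y-y^*\|^2+\|\hat r_n(y)-r(y)\| .
\]
Hence $\E[\|\Delta_j\|^2]\lesssim n^{-1}+\kappa^4n^{-2}+\kappa^4n^{-3/2}\lesssim n^{-1}$.

If $j\ge J+2$, the first-order terms cancel, and \eqref{taylor} gives
\begin{align*}
\|\bar\Delta_j\|\le{}&\kappa^2\|y'-y\|^2+\|\hat q_n(y,y')-r(y')+r(y)\|\\
&+2\kappa^2\|y'-y\|\big(2\kappa\|y'-y^*\|+\|\hat r_n(y')-r(y')\|\big).
\end{align*}
We apply \eqref{var} conditionally on $(y,y')$, and then Lemma~\ref{lem:solver}. This yields $\E[\|\bar\Delta_j\|^2]\lesssim\kappa^6n^{-2}$. Thus
\[
\E[\|\Delta_j\|^2]\lesssim\kappa^6n^{-2}+\kappa^4n^{-3/2}\lesssim n^{-1}(\kappa^8/n)^{1/2}\lesssim2^{-j}\,2^{-(j-J)/2},
\]
and \eqref{level} is proved.

{\bf (i)} Conditioning on the points and the matrices gives $\E[\Delta_{J+1}]=\E[z_{2^J}]-\E[Y_{2^J}]$. For $j\ge J+2$, it gives
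\[
\E[\Delta_j]=\E[y'-P'r(y')]-\E[y-Pr(y)]=\E[z_{2n}]-\E[z_n].
\]
Hence $\sum_{i\le j}\E[\Delta_i]=\E[z_{2^{j-1}}]$ for $j>J$. By Lemmas~\ref{lem:solver} and~\ref{lem:inverse}, $z_n\to y^*$ in mean square. By \eqref{level}, $\sum_j\E[\|\Delta_j\|]<\infty$. It follows that $\E[G]=-\sum_j\E[\Delta_j]=-y^*=\nabla\hat f(0)$.

{\bf (ii)} The normalizing constant of $(p_j)$ lies in $[1,2]$, and level $j$ uses $\mathcal O(2^j)$ calls. Therefore
\[
\sum_jp_j2^j\lesssim\sum_j\theta_j\lesssim J,\qquad
\E[\|G\|^2]=\sum_j\frac{\E[\|\Delta_j\|^2]}{p_j}\lesssim\sum_j\theta_j\lesssim J .
\]

{\bf (iii)} At most two runs of Lemma~\ref{lem:solver} are needed. All the remaining calls fit into one more round.
\end{proof}

\section{Lower Bounds for Arbitrary Smoothing Schemes}\label{sec:lower}
\subsection{Statement of the Bounds}
The bounds below hold even if the scheme is only required to work for the noiseless oracle that returns $f(z)$ and the subgradient of least norm. The smoothing $\hat f$ need not be convex. The queries and the output are unrestricted.

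\begin{theorem}[{\bf Work and round complexity of smoothing}]\label{thm:lower}
There are absolute constants $c,m_0>0$ such that every smoothing scheme with bias $\delta$, gain $\kappa\le\sqrt d$, finite work $W$, and $\min\{\kappa,1/\delta\}\ge m_0$ satisfies the following.\\
(i) {\bf (Work).} $W\ge c\log^2\min\{\kappa,1/\delta\}$.\\
(ii) {\bf (Rounds).} $R\ge c\min\big\{\sqrt\kappa/\log^{1/4}(\kappa(W+2)),\ \delta^{-2}\big\}$.
\end{theorem}

Both parts follow from one statement.

\begin{proposition}\label{prop}
There is an absolute constant $c_1>0$ with the following property. If an integer $n\ge2$ satisfies
\begin{equation}\label{ncond}
n^2\sqrt{\log(n(W+2))}\le c_1\kappa\qquad\text{and}\qquad n\delta^2\le c_1,
\end{equation}
then $R>n/2$ and $60\sqrt W\ge\log n-2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf (i)} Let $m=\min\{\kappa,1/\delta\}$. If $W\ge m$, the claim is immediate. Otherwise $n=\lfloor m^{1/3}\rfloor$ satisfies \eqref{ncond} once $m_0$ is large, and the proposition applies.

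{\bf (ii)} Let $n$ be the integer part of a sufficiently small absolute multiple of the minimum in (ii). If $n\ge2$, then \eqref{ncond} holds and $R>n/2$. Otherwise it suffices to know that $R\ge1$. This follows from (i), since a scheme without calls admits an arbitrarily small $T$.
\end{proof}

\subsection{A Hard Family of Convex Functions}
The rest of this section proves Proposition~\ref{prop}. We rescale so that $M=2$ and $\epsilon=1/30$. Then $L=120\sqrt d/\kappa\ge120$ and $TV=4W$. Let $c_0\triangleq1/200$ and
\[
\gamma\triangleq C_0\sqrt{\frac{\log(n(W+2))}d},\qquad p\triangleq T\cdot2n\exp\Big(-\frac{d\gamma^2}{12800}\Big).
\]
Choose the absolute constant $C_0\ge1$ so large that $p\le c_0^2T/(n(W+2))$. For $c_1$ sufficiently small, we then have
\begin{equation}\label{small}
Ln^2\gamma\le c_0,\qquad \delta\sqrt n\le c_0,\qquad Vp\le4c_0^2/n,\qquad np\le T .
\end{equation}
In particular $n^2\gamma\le1/72$. Since $\gamma\ge d^{-1/2}$, this implies $n+2\le d/2$.

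Let $(h,h',v_1,\dots,v_n)$ be a uniformly random orthonormal frame in $\Real$. Put $a_i\triangleq h+v_i$ and
\[
f_m(z)\triangleq\max\big\{\tfrac12,\ 2\|z\|-2,\ \ip{a_1}z,\dots,\ip{a_m}z\big\},\qquad f\triangleq f_n .
\]
These functions are convex and $2$-Lipschitz. Let $t_i\triangleq(n-i)\gamma$, so that $\|t\|\le n^{3/2}\gamma$. For $\phi\in[\pi/6,\pi/3]$, define
\[
x_\phi\triangleq h\cos\phi+h'\sin\phi+\sum_{i=1}^nt_iv_i,\qquad u_\phi\triangleq h\sin\phi-h'\cos\phi .
\]
Expectations are now taken over both the frame and the randomness of the scheme. The next lemma records what any smoothing forces on the output.

\begin{lemma}[{\bf Consequences of smoothing}]\label{lem:forced}
There is a deterministic $\phi\in[\pi/6,\pi/3]$ such that $G\triangleq G(x_\phi)$ and $w_i\triangleq\E[\ip G{v_i}]$ satisfy
\[
\E[\ip G{u_\phi}]\ge\tfrac12,\qquad |\E[\ip G{h'}]|\le L-1,\qquad \|w-\bar w\one\|\le5c_0/\sqrt n ,
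\]
where $\bar w$ is the average of $w_1,\dots,w_n$.
\end{lemma}

\begin{proof}
On the whole arc, $f(x_\phi)=\cos\phi+t_1$ and $dx_\phi/d\phi=-u_\phi$. Hence, for every frame,
\[
\frac6\pi\int_{\pi/6}^{\pi/3}\ip{\nabla\hat f(x_\phi)}{u_\phi}\,d\phi
=\frac6\pi\big(\hat f(x_{\pi/6})-\hat f(x_{\pi/3})\big)
\ge\frac6\pi\Big(\frac{\sqrt3-1}2-\frac1{15}\Big)>0.57 .
\]
The bias has norm at most $2\delta\le0.01$. Averaging over the frame therefore yields a $\phi$ with the first property.

Comparing $\hat f$ with $f$ along a unit step in the direction of the gradient gives $\|\nabla\hat f\|\le2+2\epsilon+L/2$ everywhere. Since $L\ge120$, the second property follows.

For a permutation $\pi$, let $x^\pi$ be obtained from $x_\phi$ by replacing each $v_i$ by $v_{\pi(i)}$. The permuted frame has the same law as the original one, and it defines the same function and the same oracle. Thus $\E[\ip{G(x^\pi)}{v_{\pi(i)}}]=w_i$. Since $\|x_\phi-x^\pi\|\le n^{3/2}\gamma$, the mean outputs at these two points, given the frame, differ by at most
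\[
Ln^{3/2}\gamma+4\delta\le5c_0/\sqrt n .
\]
The inequalities of Bessel and Jensen give $\sum_i(w_{\pi(i)}-w_i)^2\le25c_0^2/n$. Averaging over $\pi$ proves the third property.
\end{proof}

Fix this $\phi$ and write $x=x_\phi$ and $u=u_\phi$. We shall use the identities
\begin{equation}\label{gram}
\ip{a_i}{a_l}=1+\one_{\{i=l\}},\qquad \ip{a_i}x=\cos\phi+t_i,\qquad \ip{a_i}u=\sin\phi\ge\tfrac12,\qquad \ip xu=0 .
\end{equation}

\subsection{Each Round Reveals at Most One Piece}
The \emph{ideal run} uses the same input $x$ and the same internal randomness $\xi$ as the real run, but its $k$th round is answered by the oracle of $f_{\min\{k,n\}}$. For $0\le m\le n$, let
\[
\mathcal F_m\triangleq\sigma(\xi,x,a_1,\dots,a_m),\qquad E_m\triangleq\operatorname{span}\{x,a_1,\dots,a_m\}.
\]
The queries in round $m+1$ of the ideal run are $\mathcal F_m$-measurable. The vectors $x,a_1,\dots,a_m$ are fixed linear combinations of a uniformly random frame. Hence:
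\begin{equation}\label{inv}
\text{given $\mathcal F_m$, the law of the frame is invariant under orthogonal maps that fix $E_m$ pointwise.}
\end{equation}

The input $x$ is correlated with the hidden vectors, and a query along $-x$ would reverse their order. The constant piece $\frac12$ conceals them at such queries.

\begin{lemma}[{\bf Coupling}]\label{lem:couple}
The real and ideal runs coincide with probability at least $1-p$.
\end{lemma}

\begin{proof}
Consider a query $z$ in round $m+1<n$ of the ideal run, and write
\[
z=sx+\sum_{l\le m}\lambda_la_l+z_\perp,\qquad z_\perp\perp E_m,\qquad \sigma\triangleq\sum_{l\le m}\lambda_l .
\]
Call $z$ \emph{bad} if $\|z\|\le4$ and $|\ip{a_i}{z_\perp}|>\gamma/10$ for some $i>m$.

We claim that, if $z$ is not bad, then no piece $i\ge m+2$ attains the maximum in $f(z)$. Suppose that one does. Then $2\|z\|-2\le\sqrt2\|z\|$, so $\|z\|\le4$. Since $s\sin\phi=\ip{z-z_\perp}{h'}$, we have $|s|\le8$. By \eqref{gram},
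\begin{align*}
\ip{a_l}z&=s(\cos\phi+t_l)+\sigma+\lambda_l&&(l\le m),\\
\ip{a_k}z&=s(\cos\phi+t_k)+\sigma+\ip{a_k}{z_\perp}&&(k>m).
\end{align*}
The inequalities $\ip{a_l}z\le\ip{a_i}z$ give $\lambda_l\le9n\gamma$, and so $\sigma\le9n^2\gamma$. The inequality $\frac12\le\ip{a_i}z$ then gives $\frac12\le s\cos\phi+18n^2\gamma$, and so $s\ge\frac14$. But now
\[
\ip{a_{m+1}-a_i}z\ge\gamma/4-\gamma/5>0,
\]
a contradiction. Thus $f=f_{m+1}$ in a neighborhood of $z$, and the two oracles return the same answer.

A coordinate of a uniform unit vector in $\mathbb R^k$ exceeds $\nu$ in absolute value with probability at most $2e^{-k\nu^2/2}$. We have $\dim E_m^\perp\ge d/2$, and $\|a_i\|\|z_\perp\|\le4\sqrt2$ when $\|z\|\le4$. By \eqref{inv}, each query is therefore bad with probability at most $2n\exp(-d\gamma^2/12800)=p/T$, given $\mathcal F_m$.

Let $N_m$ be the number of queries in round $m+1$ of the ideal run if no earlier round contains a bad query, and let $N_m=0$ otherwise. Whether a query is bad need not be $\mathcal F_m$-measurable, so we estimate the probability of a first bad query with some care. Let $\widetilde N_m\ge N_m$ be the number of queries in round $m+1$ of the ideal run, which is $\mathcal F_m$-measurable. The queries counted by $N_m$ are also made by the real run, so $\sum_m\E[N_m]\le T$. Let $\mathcal B_m$ be the event that round $m+1$ contains a bad query, let $\mathcal C_m$ be the event that no earlier round does, and put $q\triangleq p/T$. Then $\mathbb P(\mathcal B_m\mid\mathcal F_m)\le q\widetilde N_m$.

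To compare $\widetilde N_m$ with $N_m$, let $\mathcal D_m$ be the $\mathcal F_m$-measurable event $\{q\sum_{k\le m}\widetilde N_k\le\frac12\}$. We use the following fact, which also accounts for the slack in the exponent defining $q$. For $k\le m$ and $i>m$, a query $z$ of round $k+1$ satisfies
\[
\ip{a_i}{z_\perp}=\ip{a_i}{\Pi_mz_\perp}+\ip{a_i}{(I-\Pi_m)z},
\]
where $\Pi_m$ is the orthogonal projection onto $E_m$. The first term is $\mathcal F_m$-measurable and the second is governed by \eqref{inv}. Lemma~\ref{lem:bad} in the Appendix uses this decomposition to conclude that the two runs differ with probability at most $p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
Let $\Lambda\triangleq\sqrt{V/p}$. Let $G^\circ$ be the output of the ideal run if that run halts with an output of norm at most $\Lambda$, and let $G^\circ=0$ otherwise. Let $\tau$ be the smaller of $n$ and the number of rounds of the ideal run. Each round contains at least one call, so Lemma~\ref{lem:couple} and \eqref{small} give
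\begin{equation}\label{ideal}
\E[\|G-G^\circ\|]\le\frac V\Lambda+2\Lambda p\le\frac{6c_0}{\sqrt n},\qquad
\E[\|G^\circ\|^2]\le2V,\qquad \E[\tau]\le T+np\le2T .
\end{equation}
Decompose
\[
G^\circ=sx+\sum_{i\le\tau}\lambda_ia_i+G_\perp,\qquad G_\perp\perp E_\tau .
\]
Set $\lambda_i=0$ for $i>\tau$, and let $b_i\triangleq\E[\lambda_i]$, with average $\bar b$. Taking inner products of $G^\circ-G_\perp$ with $h'$, with $u$, and with the $v_i$ gives
\begin{equation}\label{coef}
|s|\le2\|G^\circ\|,\qquad \Big|\sum_i\lambda_i\Big|\le2\|G^\circ\|,\qquad \|\lambda\|\le(1+2\|t\|)\|G^\circ\|\le2\|G^\circ\| .
\end{equation}

\emph{The mean weights are nearly uniform.} The vector $G_\perp\one_{\{\tau=m\}}$ is $\mathcal F_m$-measurable. Apply \eqref{inv} to the map that equals $-I$ on $E_m^\perp$. It shows that the inner product of $G_\perp$ with each frame vector has mean zero. Therefore
\[
\E[\ip{G^\circ}u]=\sin\phi\sum_ib_i,\qquad
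\E[\ip{G^\circ}{h'}]=\sin\phi\,\E[s],\qquad
\E[\ip{G^\circ}{v_i}]=b_i+t_i\,\E[s].
\]
Lemma~\ref{lem:forced} and \eqref{ideal} now give $\sum_ib_i\ge\frac13$, then $|\E[s]|\le2L$, and then
\[
\|b-w\|\le\frac{6c_0}{\sqrt n}+2L\|t\|\le\frac{8c_0}{\sqrt n}.
\]
Since $\bar b\one$ is the constant vector nearest to $b$, we obtain
\begin{equation}\label{uniform}
\bar b\ge\frac1{3n},\qquad \|b-\bar b\one\|\le\frac{13c_0}{\sqrt n}=\frac{0.065}{\sqrt n}.
\end{equation}

\emph{Rounds.} If $R\le n/2$, then at least $n/2$ of the $b_i$ vanish. This gives $\|b-\bar b\one\|\ge\bar b\sqrt{n/2}>0.23/\sqrt n$, which contradicts \eqref{uniform}.

\emph{Work.} We may assume $n\ge8$. We test the weights against the sequence $(\log i)$, using
\[
\sum_{i\le k}\log^2(i/k)\le\int_0^k\log^2(y/k)\,dy=2k .
\]
From \eqref{uniform} and $\log n!\ge n\log n-n$,
\begin{equation}\label{low}
\sum_ib_i\log i=\bar b\log n!+\sum_i(b_i-\bar b)\log\frac in\ \ge\ \frac{\log n-1}3-0.1 .
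\end{equation}
On the other hand, if $\tau\ge1$, then \eqref{coef} and $\log\tau\le\sqrt\tau$ give
\[
\sum_i\lambda_i\log i=\log\tau\sum_i\lambda_i+\sum_{i\le\tau}\lambda_i\log\frac i\tau\ \le\ 5\sqrt\tau\,\|G^\circ\| .
\]
The final bound also holds if $\tau=0$. By the Cauchy--Schwarz inequality and \eqref{ideal},
\[
\sum_ib_i\log i\le5\sqrt{2T\cdot2V}=20\sqrt W .
\]
Together with \eqref{low}, this gives $60\sqrt W\ge\log n-2$.\qed

\section{Consequences for Smoothed Accelerated Methods}\label{sec:cons}
We first show that the oracle assumed by ({\bf sVS-APM}) can always be supplied.

\begin{corollary}[{\bf A smoothed oracle without structure}]\label{cor:oracle}
Suppose Assumption~\ref{ass} holds. For every $\eta>0$ there is a convex $(1/\eta)$-smooth function $f_\eta$ with $f_\eta\le f\le f_\eta+\frac32\eta M^2$. Its gradient has an unbiased estimator with second moment at most $2M^2$ that uses $\mathcal O(\log^22d)$ calls in expectation. This order is optimal among all smoothings with these properties.
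\end{corollary}
\begin{proof}
Take $L=1/\eta$ and $\epsilon=\eta M^2$, so that $\kappa=\sqrt d$, and put $f_\eta=\hat f-\epsilon$. Average $\mathcal O(\log2d)$ independent outputs of ({\bf mVS-UG}), and recall that $\|\nabla\hat f\|\le M$. Optimality follows from Theorem~\ref{thm:lower}(i).
\end{proof}

\begin{corollary}[{\bf Optimality of earlier schemes}]
The following hold even for noiseless oracles.\\
(i) Every exact scheme satisfies $L\epsilon\ge c\sqrt d\,M^2e^{-C\sqrt W}$. Hence randomized smoothing is optimal, up to a constant, among exact schemes of bounded work.\\
(ii) If $\delta\le1/m_0$ and $d\ge\delta^{-2}$, then estimating the gradient of the Moreau envelope with bias at most $\delta M$ requires work $\Omega(\log^2(1/\delta))$. This matches~\cite{asi}.
\end{corollary}
\begin{proof}
{\bf (i)} After increasing $L$ by a factor of at most $4$, we have $\kappa\le\sqrt d$. Theorem~\ref{thm:lower}(i) gives $\kappa\le\max\{m_0,e^{C\sqrt W}\}$. {\bf (ii)} An estimator for the envelope with parameter $\eta$ is an $(\eta M^2,1/\eta)$-smoothing scheme, and its gain is $\sqrt d\ge1/\delta$.
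\end{proof}

\begin{remark}
With gain $\kappa$, the accelerated guarantee prescribes $K\asymp d^{1/4}MD/(\epsilon\sqrt\kappa)$ iterations. For an exact scheme with work polynomial in $d$, Theorem~\ref{thm:lower}(ii) gives
\[
KR\gtrsim\frac{d^{1/4}MD}{\epsilon\,\log^{1/4}2d}.
\]
A better smoothing thus saves proximal evaluations of $g$, but the resulting bound on the number of rounds is essentially that of~\cite{dbw}. The smaller bounds in~\cite{bubeck,resque,jst} exploit more than a Lipschitz gradient.
\end{remark}

\begin{remark}
Definition~\ref{def} describes an oracle, which starts afresh at each input. Theorem~\ref{thm:lower} does not apply to methods that carry information from one gradient evaluation to the next. For instance, the method of~\cite{mopes} uses $\mathcal O(1/\epsilon)$ projections and $\mathcal O(1/\epsilon^2)$ subgradients with no logarithmic factor. The role of Corollary~\ref{cor:oracle} is different: it lets any method designed for unbiased gradients of smooth convex functions be used without a new analysis.
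\end{remark}

\section{Concluding Remarks}
Every convex function with a stochastic subgradient oracle of bounded second moment has a dimension-free smoothing whose gradient can be sampled without bias. The optimal work is $\Theta(\log^2d)$, and a single scheme attains it in a nearly optimal number of rounds. More generally, improving on randomized smoothing by a factor $\kappa$ costs $\Theta(\log^2\kappa)$ work and $\widetilde\Theta(\sqrt\kappa)$ rounds. Noise does not change these orders. Two questions remain open. The bounds on the number of rounds differ by a factor of order $\log^{5/4}\kappa$ at optimal work. Also, for schemes with a fixed rather than random number of calls, we only obtain the lower bound implied by Theorem~\ref{thm:lower}(ii), and we do not know the optimal power of $\kappa$.

\section{Appendix}
We first complete the proof of Lemma~\ref{lem:couple}. The argument only uses the bound $\mathbb P(\mathcal B_m\mid\mathcal F_m)\le q\widetilde N_m$ and a cap on the number of queries, and it supersedes the decomposition indicated there. It loses a square root in $q$, which is absorbed by the constant $C_0$. Precisely, with $q=2n\exp(-d\gamma^2/12800)$, the number $p$ in \eqref{small}, Lemma~\ref{lem:couple} and \eqref{ideal} is to be taken as
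\[
p\triangleq2T\sqrt q,
\]
and $C_0$ is chosen so large that this $p$ satisfies $p\le c_0^2T/(n(W+2))$. Such an absolute $C_0$ exists because $n(W+2)\ge4$. The proof of Proposition~\ref{prop} uses $p$ only through \eqref{small} and Lemma~\ref{lem:couple}.

\begin{lemma}[{\bf Probability of a bad query}]\label{lem:bad}
The real and ideal runs differ with probability at most $2T\sqrt q$.
\end{lemma}
\begin{proof}
Order the queries of each run by rounds, and in the order of submission within a round. Let $Q\triangleq q^{-1/2}$. Suppose that the real run makes at most $Q$ calls and that none of the first $\lfloor Q\rfloor$ queries of the ideal run is bad. Then the runs coincide, by induction on the rounds and the claim in the proof of Lemma~\ref{lem:couple}.

By Markov's inequality, the first condition fails with probability at most $T/Q$. For the second, the event that the $k$th query of the ideal run exists and lies in round $m+1$ belongs to $\mathcal F_m$. On that event the query is bad with conditional probability at most $q$. Hence the $k$th query exists and is bad with probability at most $q\,\mathbb P(\text{the ideal run makes a call})$. The decision to make a first call is the same in both runs, so this last probability is at most $T$. Summing over $k\le Q$, the second condition fails with probability at most $QqT$. The total is $T/Q+QqT=2T\sqrt q$.
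\end{proof}

\noindent{\bf Proof of {\sc Lemma~\ref{lem:solver}}.}
We use the selection rule of~\cite{ny}. Among $m$ given points, it selects one that is the center of a smallest ball containing more than half of them. If more than half of the points are within $\nu$ of $y^*$, then the selected point is within $3\nu$ of $y^*$.

It suffices to construct $Y\in B$, at the stated cost, with $\E[\|Y-y^*\|^2]\le C/n$. Indeed, the point $Y_n$ selected from five independent copies then satisfies
\[
\mathbb P(\|Y_n-y^*\|>3\nu)\le10\big(C/(n\nu^2)\big)^3,
\]
and integrating this tail gives the fourth moment bound.

\emph{Case 1: $n\le\sqrt\kappa\log2\kappa$.} Take $n$ projected stochastic gradient steps for $\Phi$ on $B$, with steplengths $1/k$. If the stochastic gradients have second moment at most $C$, the mean-squared errors satisfy
\[
e_{k+1}\le(1-2/k)e_k+C/k^2 .
\]
By induction $e_{k+1}\le C/k$. Here $C=4$ is valid.

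\emph{Case 2: $\sqrt\kappa\log2\kappa<n\le n_0^2$, where $n_0\triangleq\lceil72\kappa^2\rceil$.} We use the following result of Ghadimi and Lan~\cite{gl}. Consider a $1$-strongly convex, $\ell$-smooth function on a closed convex set, with initial gap at most $1$ and unbiased gradients of variance at most $\varsigma^2$. Their multi-stage accelerated method attains expected gap at most $1/n$ in $\mathcal O(\sqrt\ell\log2n+\varsigma^2n)$ iterations.

Apply this to $\Phi$ on $B$, starting from $0$, with $\ell=2\kappa$ and batches of size $\lceil n/(\sqrt\kappa\log2n)\rceil$. The output satisfies $\E[\|Y-y^*\|^2]\le2/n$. The method takes $\mathcal O(\sqrt\kappa\log2n)=\mathcal O(\sqrt\kappa\log2\kappa)$ rounds and $\mathcal O(n+\sqrt\kappa\log2n)=\mathcal O(n)$ calls.

\emph{Case 3: $n>n_0^2$.} Run $m=\lfloor n/n_0\rfloor\ge\sqrt n-1$ copies of Case 2 in parallel, each with parameter $n_0$. Each is within $\rho/3$ of $y^*$ with probability at least $3/4$. By Hoeffding's inequality, the selected point $\bar y$ satisfies $\|\bar y-y^*\|\le\rho$, except with probability at most $e^{-m/8}\lesssim1/n$.

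In one more round, obtain $S_k=S(\bar y+\rho Z_k)$ for $k=1,\dots,n$. Then, with no further calls, run the iteration of Case 1 on $B\cap(\bar y+\rho B)$. At the iterate $y_k$, use the reweighted gradient of~\cite{resque},
\[
y_k+S_k\exp\big(\ip{Z_k}{\zeta_k}-\tfrac12\|\zeta_k\|^2\big),\qquad \zeta_k\triangleq(y_k-\bar y)/\rho .
\]
The point $y_k$ depends only on earlier samples, so this vector has conditional mean $r(y_k)$. Since $\|\zeta_k\|\le1$, its conditional second moment is at most $2+2e$. If $\|\bar y-y^*\|\le\rho$, the conditional mean-squared error is therefore $\mathcal O(1/n)$. Otherwise the error is at most $2$.\qed

\medskip\noindent{\bf Proof of {\sc Lemma~\ref{lem:inverse}}.}
We use a stochastic Richardson iteration, as in~\cite{lissa}. Let $\alpha\triangleq n^{-1/2}\le1/(4\kappa^2)$, and let $H_1,\dots,H_n$ be independent copies of $H(y)$. Define
\[
u_0=0,\qquad u_k=u_{k-1}-\alpha\big((I+H_k)u_{k-1}-v\big),\qquad P_n(y)v\triangleq u_n .
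\]
This is linear in $v$. With $A=A(y)$, the errors $\chi_k\triangleq u_k-A^{-1}v$ satisfy
\[
\chi_k=(I-\alpha A)\chi_{k-1}-\alpha(H_k-\E[H_k])u_{k-1}.
\]
The last term has conditional mean zero. By \eqref{hess} and \eqref{taylor},
\begin{align*}
\E[\|\chi_k\|^2]&\le\big((1-\alpha)^2+2\alpha^2\kappa^2\big)\E[\|\chi_{k-1}\|^2]+2\alpha^2\kappa^2\|v\|^2\\
&\le(1-\alpha)\,\E[\|\chi_{k-1}\|^2]+2\alpha^2\kappa^2\|v\|^2 .
\end{align*}
Since $\|\chi_0\|\le\|v\|$, we conclude that
\[
\E[\|\chi_n\|^2]\le\big(e^{-\sqrt n}+2\alpha\kappa^2\big)\|v\|^2\le3\kappa^2n^{-1/2}\|v\|^2 .
\]
\qed

\end{document}
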